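# A Limit on the Mass Uncertainty Tolerated by Multivariable Super-Twisting Control under Intermittent Actuator Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the robustness that any choice of gains can give to the Multivariable Generalized Super-Twisting Algorithm (MGSTA). The plant has stable internal dynamics and input matrix $M^{-1}G(t)$. The mass matrix is constant and diagonal, with $I\le M\le\mu I$, and the symmetric actuator effectiveness varies arbitrarily within $I\le G(t)\le\kappa I$. For $n\ge3$ inputs and $\kappa$ sufficiently large in terms of $n$, the supremum of the mass ratios that constant matrix gains can tolerate lies between $1+4/\sqrt\kappa$ and $1+32/\sqrt\kappa$. The upper bound holds even for local stability without disturbances. It is proved by constructing destabilizing fault signals, so no refinement of a Linear Matrix Inequality (LMI) design can remove it. In contrast, $n$ decoupled scalar super-twisting loops can be tuned for every $\mu$ and $\kappa$.

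## 1 Introduction

Levant's super-twisting algorithm [1] rejects Lipschitz disturbances in finite time with a continuous control. Nagesh and Edwards [2] gave it a multivariable form by replacing the sign function with the unit vector.

Much of the later work concerns uncertain input matrices. Symmetric positive definite ones are covered in [3]. Time-varying ones are treated with scalar gains in [4], under positivity assumptions. A passivity argument yields matrix gains for the componentwise algorithm in [5].

Geromel, Nunes and Hsu [6] compute full matrix gains for the MGSTA from LMIs, for polytopic plants with internal dynamics. Their application is a mechanical system with input matrix $M^{-1}S_a\mathcal F S_a^T$, where $M$ contains uncertain masses and $\mathcal F$ describes actuator faults. Nunes and Hsu [7] recently reduced the conservatism of such LMIs. All these conditions are sufficient ones, and they leave open how much a better design could achieve.

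We study this question for the product structure in the application of [6]. The masses are constant and known up to a ratio $\mu$. The faults are intermittent, and the effectiveness matrix is known up to a ratio $\kappa$. Let $\mu_*(\kappa)$ be the supremum of the mass ratios that some MGSTA tolerates. For $n\ge3$ and all sufficiently large $\kappa$, we prove

$$
1+\frac4{\sqrt\kappa}\ \le\ \mu_*(\kappa)\ \le\ 1+\frac{32}{\sqrt\kappa}. \tag{1}
$$

The left side is reached by scalar gains, and corresponds to requiring a positive definite symmetric part of $M^{-1}G$. The right side is the main result. Matrix gains, feedback of the internal state and mass-dependent Lyapunov functions can together enlarge that mass tolerance by a factor of at most eight. To our knowledge, no such limit over all gains was known. It is caused by the unit vector, since the componentwise algorithm is not subject to it.

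The mechanism is that $M\sigma/\sqrt{\|\sigma\|}$ is not a gradient unless $M$ is a multiple of the identity. A varying effectiveness can therefore extract work along closed curves. The link between nonintegrability and such cycles is classical, see Hurwicz and Richter [8]. For PID control, Zhao, Zhu and Guo [9] show that nonsymmetric Jacobians of the plant can defeat diagonal gains. Here the controller creates the asymmetry, and the cycles must also close the integrator state for arbitrary matrix gains.

Section 2 states the problem, and Section 3 turns suitable curves into destabilizing fault signals. Section 4 shows that stabilizing gains have a rigid form, which Section 5 uses to prove the upper bound. Section 6 gives the positive results. An example and the conclusion follow.

### 1.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm. Symmetric matrices are ordered in the semidefinite sense. We write $\hat\sigma=\sigma/\|\sigma\|$ and $\phi(\sigma)=\sigma/\sqrt{\|\sigma\|}$, with $\phi(0)=0$. The orthogonal projector onto the $i$th coordinate axis is $\Pi_i$, and $\langle\cdot\rangle$ is the mean over a period. Dots denote time derivatives, and primes denote derivatives in a curve parameter. Solutions are Filippov solutions [10].

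## 2 Problem statement

The plant is

$$
\begin{aligned}
\dot\zeta&=A\zeta+E\sigma,\\
\dot\sigma&=C\zeta+D\sigma+M^{-1}G(t)\big(u+f(t)\big),
\end{aligned}\tag{2}
$$

with $\sigma,u\in\mathbb R^n$. The internal state $\zeta$ may be absent. Given $\mu\ge1$ and $\kappa>1$, we assume the following.

- **(A1)** The matrices $A,E,C,D$ are constant in time and may depend continuously on $M$. The matrix $A$ is Hurwitz.
- **(A2)** The matrix $M$ is constant, diagonal and unknown, with $I\le M\le\mu I$.
- **(A3)** The matrix $G(t)$ is symmetric, measurable and unknown, with $I\le G(t)\le\kappa I$.
- **(A4)** The disturbance $f$ is Lipschitz with constant $\delta$.

For constant $G$, this is a plant of the form considered in [6]. The controller is

$$
u=K_0\zeta+K_L\sigma+c(\sigma)K_1\sigma+K_2\eta,\qquad
\dot\eta=c(\sigma)^2\sigma,\qquad
c(\sigma)=\frac1{\sqrt{\|\sigma\|}}+\alpha, \tag{3}
$$

with $\alpha\ge0$ and arbitrary constant matrices. This is the law of [6], together with the linear term added in [7].

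The controller is called *fault tolerant at $M$* if the following holds for $f=0$. Every neighborhood $U$ of $(\zeta,\sigma,\eta)=0$ contains a neighborhood $U'$ such that, for every $G$ in (A3), all solutions starting in $U'$ stay in $U$ and tend to zero. We define $\mu_*(\kappa)$ as the supremum of those $\mu$ for which a single controller (3) is fault tolerant at every $M$ in (A2).

The parameters in [6] are constant. For $f=0$, however, the Lyapunov function used there does not depend on them, and its decrease is verified pointwise in the input matrix. Certificates of this kind cover time-varying faults as well. Thus $\mu_*$ limits every design whose Lyapunov function is common to all admissible $G$, even if that function depends on $M$.

## 3 Destabilizing fault signals

We first prescribe a motion and then find faults that produce it. Define

$$
\Delta_\kappa(e,v)=-e^Tv-\|e\|^2-\kappa^{-1}\|v\|^2 .
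$$

Given $n\times n$ matrices $L_1,L_2$, consider a $C^1$ curve $(\sigma,\eta)$ on $[t_0,\infty)$ with $\sigma\ne0$ and $\dot\eta=\hat\sigma$. Put $e=L_1\phi(\sigma)+L_2\eta$. The curve is an *obstruction* for $(L_1,L_2,\kappa)$ if there are a constant $\Gamma>0$ and a continuous nondecreasing function $s(t)>0$ such that

$$
\|\sigma\|\le\Gamma s^2,\qquad \|\eta\|+\|\dot\sigma\|\le\Gamma s,\qquad \Delta_\kappa(e,\dot\sigma)\ge s^2/\Gamma. \tag{4}
$$

For a periodic curve it suffices that $\Delta_\kappa>0$. Three properties follow directly from (4).

- **(P1)** An obstruction remains one when $\kappa$ increases.
- **(P2)** It remains one under sufficiently small changes of $L_1,L_2$.
- **(P3)** For $\lambda>0$, the curve $(\sigma(\lambda t),\eta(\lambda t)/\lambda)$ is an obstruction for $(\lambda L_1,\lambda^2L_2,\kappa)$.

**Lemma 1.** *Let (3) be fault tolerant at a matrix $M$ satisfying (A2), and put $L_j=-MK_j$ for $j=1,2$. Then $L_2$ is nonsingular, and $(L_1,L_2,\kappa/\mu^2)$ has no obstruction.*

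**Proof.** Every point $(0,0,\eta)$ with $K_2\eta=0$ is an equilibrium. Hence $K_2$ is nonsingular.

Put $\bar\kappa=\kappa/\mu^2$ and suppose that an obstruction exists, with $t_0=0$. Replacing $(\sigma,\eta,s)(t)$ by $(\epsilon^2\sigma,\epsilon\eta,\epsilon s)(t/\epsilon)$ gives another obstruction with the same $\Gamma$. Traverse this curve with its speed multiplied by $(1+\alpha\sqrt{\|\sigma\|})^2$. Then $\dot\eta=c(\sigma)^2\sigma$ holds exactly.

Let $\zeta$ solve the first equation of (2) with $\zeta(0)=0$. Since $A$ is Hurwitz and $s$ is nondecreasing, $\zeta=O(s^2)$. Define $u$ by (3), and set

$$
\tilde e=-Mu,\qquad \tilde v=\dot\sigma-C\zeta-D\sigma .
$$

While $s\le1$, these vectors differ by $O(s^2)$ from the arguments of $\Delta$ in (4), with constants independent of $\epsilon$. Consequently there is $s_0>0$, independent of $\epsilon$, such that

$$
\Delta_{\bar\kappa}(\tilde e,\tilde v)\ge s^2/\Gamma-O(s^3)>0\qquad\text{while } s\le s_0 .
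$$

With $g=-\tilde v-\tilde e$, this says that $g^T\tilde e>\|\tilde v\|^2/\bar\kappa$. Moreover, $\|\tilde v\|^2\ge\|g\|^2+g^T\tilde e$. It follows that

$$
\tilde G=I+\frac{gg^T}{g^T\tilde e}
$$

satisfies $I\le\tilde G\le\bar\kappa I$ and $\tilde G\tilde e=-\tilde v$. Therefore $G=M\tilde GM$ satisfies (A3) and $M^{-1}Gu=\tilde v$. The curve is a closed-loop solution for as long as $s\le s_0$.

Its initial state tends to zero with $\epsilon$. On the other hand, (4) gives $\|e\|\ge s/\Gamma^2$, and $e$ is a continuous function of the state that vanishes at zero. If $s$ reaches $s_0$, the solution leaves a fixed neighborhood of zero. Otherwise it does not converge to zero. Both alternatives contradict fault tolerance. ∎

The simplest candidate is the ray $\sigma=R^2t^2a$, $\eta=ta$, for $t\ge1$, with $R>0$ and $\|a\|=1$. Writing $y=(RL_1+L_2)a$, we have

$$
t^{-2}\Delta_\kappa=-2R^2a^Ty-\|y\|^2-4R^4/\kappa. \tag{5}
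$$

The ray is an obstruction, with $s=t$, whenever this number is positive. The next lemma provides another escaping motion.

**Lemma 2.** *If $Q$ has an eigenvalue with negative real part, then $(I,Q,\kappa)$ has an obstruction for some $\kappa$.*

**Proof.** Work in the real invariant subspace of $Q$ associated with these eigenvalues, and let $F$ be the restriction of $-Q$. Choose $P>0$ with $PF+F^TP>0$. Let $J(w)$ be the Jacobian of $\phi^{-1}(w)=\|w\|w$, and put $v(w)=J(w)F\hat w$. For $w\ne0$, this field is smooth, nonzero and homogeneous of degree one.

For small $\varepsilon>0$ and $w(0)\ne0$, define a curve by

$$
\sigma=\phi^{-1}\big(w-\varepsilon v(w)\big),\qquad \dot w=F\hat\sigma,\qquad \eta=F^{-1}w .
$$

Since $\dot w=F\hat w+O(\varepsilon)$, the function $s=\sqrt{w^TPw}$ increases and the curve exists for all $t\ge0$. Furthermore, $e=-\varepsilon v(w)$ and $\dot\sigma=v(w)+O(\varepsilon s)$. For $\kappa=\varepsilon^{-2}$ we obtain

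$$
\Delta_\kappa=\varepsilon\|v(w)\|^2+O(\varepsilon^2s^2),
$$

so (4) holds when $\varepsilon$ is small. ∎

## 4 Necessary conditions on the matrix gains

In this section $n\ge3$, and the constants in $O(\cdot)$ are absolute.

### 4.1 A family of periodic motions

A planar loop may satisfy $e^T\dot\sigma<0$ on average without satisfying it pointwise. We repair this by adding a small height in a third direction, as in the standard lifting of curves in contact geometry [11].

For orthonormal vectors $a,b$, set

$$
\nu(\theta)=a\cos\theta+b\sin\theta,\qquad r(\theta)=\big(1-\tfrac12\sin2\theta\big)^{2/3}.
$$

Given a decomposition $L_1=kI+N$ and a number $T>0$, put $\Lambda=|k|+\|N\|+T\|L_2\|$ and

$$
m=\frac{a^TNa-b^TNb}{24}+\frac{a^TNb-b^TNa}{2}+T\langle r\,\nu^TL_2\nu\rangle. \tag{6}
$$

**Lemma 3.** *There are absolute constants $\varepsilon_0,\Gamma_0>0$ with the following property. If $n\ge3$, $L_2$ is nonsingular, $0<\varepsilon\le\varepsilon_0$ and*

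$$
m>\Gamma_0\Big[\varepsilon\big(\|N\|+T\|L_2\|\big)+\frac{T\Lambda^2}{\varepsilon^2}+\frac1{T\kappa}\Big], \tag{7}
$$

*then $(L_1,L_2,\kappa)$ has a periodic obstruction.*

**Proof.** Let $\gamma=r\nu$, and consider the $\pi$-periodic function

$$
p=\gamma'^T\big(N\phi(\gamma)-TL_2\nu'\big).
$$

With $\varrho=r^{3/2}$, $q=\nu^TN\nu$ and $j=(b^TNa-a^TNb)/2$, we have

$$
\gamma'^TN\phi(\gamma)=\tfrac23\varrho'q+\varrho\big(\tfrac12q'+j\big).
$$

Since $\varrho'=-\cos2\theta$, integration by parts gives the mean value

$$
\tfrac16\langle\varrho'q\rangle+j=-\frac{a^TNa-b^TNb}{24}+j .
$$

Likewise, $\langle\gamma'^TL_2\nu'\rangle=\langle r\nu^TL_2\nu\rangle$. Hence $\langle p\rangle=-m$.

There is therefore a $\pi$-periodic function $\chi$ with

$$
\chi'=k\sqrt r\,r'+p+m,\qquad \langle\chi/r\rangle=0,
$$

and it satisfies $|\chi|+|\chi'|=O(\Lambda)$. Take a unit vector $d$ orthogonal to $a,b$, and define

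$$
h=\varepsilon\chi/\Lambda,\qquad \sigma=\sqrt{r^2-h^2}\,\nu+hd .
$$

For small $\varepsilon_0$ this curve is well defined, has $\|\sigma\|=r$, and is within $O(\varepsilon)$ of $\gamma$ in the $C^1$ norm.

The mean of $\hat\sigma$ vanishes. Indeed, its planar part changes sign under $\theta\mapsto\theta+\pi$, and $\langle h/r\rangle=0$. Its primitive $\eta_1$ of mean zero is thus periodic, with $\eta_1=-\nu'+O(\varepsilon)$. Set

$$
\theta=t/T,\qquad \eta=T\eta_1-(\Lambda/\varepsilon)L_2^{-1}d .
$$

Then $\dot\eta=\hat\sigma$ and $\|e\|=O(\Lambda/\varepsilon)$. The identities $\phi(\sigma)^T\sigma'=\sqrt r\,r'$ and $(\Lambda/\varepsilon)d^T\sigma'=\chi'$ are exact. Hence

$$
e^T\sigma'=k\sqrt r\,r'+p-\chi'+O\big(\varepsilon(\|N\|+T\|L_2\|)\big),
$$

and the first three terms sum to $-m$. Finally,

$$
T\Delta_\kappa=-e^T\sigma'-T\|e\|^2-\frac{\|\sigma'\|^2}{T\kappa},
$$

which is positive under (7). ∎

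### 4.2 Rigidity of the gains

**Theorem 1.** *There are absolute constants $\kappa_0,\Gamma_1$ such that the following holds. Let $n\ge3$ and $\kappa\ge\kappa_0$. If $L_2$ is nonsingular and $(L_1,L_2,\kappa)$ has no obstruction, then*

$$
\|L_2\|\le\Gamma_1\|L_1\|^2,\qquad \Big\|\frac{L_1}{\|L_1\|}-I\Big\|\le\frac{\Gamma_1}{\sqrt\kappa}. \tag{8}
$$

**Proof.** *The integral gain.* By (P3), normalize $\|L_2\|=1$. It suffices to find an obstruction whenever $\|L_1\|$ and $1/\kappa$ are below an absolute constant. Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of the symmetric part $H$ of $L_2$. There are three cases.

(i) Suppose that $\lambda_-\le-1/10$. In (5), take $R=3$ and an eigenvector $a$ for $\lambda_-$. Then

$$
t^{-2}\Delta_\kappa\ge1.8-1-324/\kappa-O(\|L_1\|)>0 .
$$

(ii) Suppose that $\lambda_->-1/10$ and $\lambda_+\le3/10$. The skew matrix $\Omega=L_2-H$ has norm $\omega\ge7/10$. Choose orthonormal $a,b$ with $\Omega a=\omega b$ and $\Omega b=-\omega a$. For $t\ge1$ and $\theta=-\ln t$, take

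$$
\sigma=4t^2\nu,\qquad \eta=\tfrac t2(\nu+\nu'),\qquad s=t .
$$

Then $\dot\eta=\nu$ and $\dot\sigma=4t(2\nu-\nu')$. Thus $-\dot\sigma^T\Omega\eta=6\omega t^2$, $|\dot\sigma^TH\eta|\le1.9t^2$ and $\|L_2\eta\|^2\le t^2/2$. It follows that

$$
t^{-2}\Delta_\kappa\ge4.2-1.9-0.5-80/\kappa-O(\|L_1\|)>0 .
$$

(iii) Suppose that $\lambda_->-1/10$ and $\lambda_+>3/10$. Let $a,b$ be corresponding orthonormal eigenvectors. Since $r>1/2$ and $\langle r\cos2\theta\rangle=0$,

$$
\langle r\nu^TL_2\nu\rangle=\tfrac12\langle r\rangle(\lambda_++\lambda_-)>\tfrac1{20}.
$$

Fix $\varepsilon\le\varepsilon_0$ and then $T$ so that $\Gamma_0(\varepsilon+T^2/\varepsilon^2)<1/40$. With $k=0$ and $N=L_1$, inequality (7) holds when $\|L_1\|$ and $1/\kappa$ are small. This proves the first bound in (8).

*The proportional gain.* Now normalize $\|L_1\|=1$, so that $\|L_2\|=O(1)$. Let $k$ be the midpoint of the extreme eigenvalues of the symmetric part of $L_1$. Split $N=L_1-kI$ into its symmetric part $N_s$ and its skew part $N_a$.

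If $a,b$ are eigenvectors of $N_s$ for $\pm\|N_s\|$, the first term of (6) is $\|N_s\|/12$. The second is made nonnegative by choosing the sign of $b$. Alternatively, choose $a,b$ so that the second term is $\|N_a\|$. Replacing $(a,b)$ by $(b,-a)$, if necessary, preserves it and makes the first term nonnegative. The sum of the two terms can therefore be made at least

$$
\max\{\|N_s\|/12,\|N_a\|\}\ge\|N\|/13 .
$$

Take $T=\kappa^{-1/2}$ and $\varepsilon=\min\{\varepsilon_0,1/(26\Gamma_0)\}$. Since (7) must fail,

$$
\|N\|/13\le\|N\|/26+O(\kappa^{-1/2}).
$$

Thus $L_1=\pm I+O(\kappa^{-1/2})$. With the minus sign, (5) is positive for a large absolute $R$ and all large $\kappa$. The sign is therefore plus. ∎

By Lemma 1, fault tolerance with $n\ge3$ and $\kappa\ge\kappa_0\mu^2$ forces $-MK_1$ to be a positive multiple of $I$, up to a relative error $\Gamma_1\mu/\sqrt\kappa$. Deep intermittent faults thus remove almost all the freedom of a full matrix gain, even when the masses are known.

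## 5 The limit on mass uncertainty

Theorem 1 leaves only nearly scalar proportional gains. For these, a more efficient loop gives an explicit constant.

### 5.1 Loops near a level curve

Let $\mathcal P$ be a two-dimensional subspace and $w\in\mathcal P$ a unit vector. Define

$$
\Psi(\sigma)=\tfrac23\|\sigma\|^{3/2}-w^T\sigma .
$$

For $\varepsilon>0$, the set $\mathcal C_\varepsilon=\{\sigma\in\mathcal P:\Psi(\sigma)=\varepsilon\}$ is a smooth convex curve with the origin in its interior. Let $\gamma(l)$ parametrize it by arclength, and put $g=\nabla\Psi(\gamma)=\phi(\gamma)-w\ne0$.

A *timing* is a smooth positive function $\tau$ on this curve such that $\oint\tau\hat\gamma\,dl=0$. For matrices $N,Q$, define

$$
\mathcal A(N)=\oint\gamma'^TN\phi(\gamma)\,dl,\qquad
\mathcal B(Q)=\oint\tau\,\gamma^TQ\hat\gamma\,dl,\qquad
\mathcal D=\oint\Big(\tau\|g\|^2+\frac1\tau\Big)dl .
$$

**Lemma 4.** *Consider a sequence along which $\beta\downarrow0$, $\kappa\beta^2\to1$, $L_1=I+\beta N+o(\beta)$ and $L_2\to Q$, with each $L_2$ nonsingular. If some curve and timing satisfy*

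$$
|\mathcal A(N)|+\mathcal B(Q)>\mathcal D, \tag{9}
$$

*then $(L_1,L_2,\kappa)$ eventually has a periodic obstruction.*

**Proof.** Reversing the orientation changes the sign of $\mathcal A$ and preserves $\mathcal B$ and $\mathcal D$. We may thus assume that $\mathcal A(N)\le0$. Set $\eta_1(l)=\int_0^l\tau\hat\gamma$ and

$$
p=-\gamma'^T\big(N\phi(\gamma)+Q\eta_1\big)-\tau\|g\|^2-1/\tau .
$$

Integration by parts gives $\oint p\,dl=|\mathcal A(N)|+\mathcal B(Q)-\mathcal D>0$. Choose a periodic $\chi$ with $\chi'=p-\langle p\rangle$, and put

$$
\sigma=\gamma+\beta\chi\,g/\|g\|^2 .
$$

Taylor expansion gives $\Psi(\sigma)=\varepsilon+\beta\chi+O(\beta^2)$ in the $C^1$ norm.

To close the integrator state, let $\tau_\beta=\tau(1+x^T\hat\sigma)$, where $x\in\mathcal P$ solves $\oint\tau_\beta\hat\sigma\,dl=0$. The matrix of this linear system tends to $\oint\tau\hat\gamma\hat\gamma^Tdl$, which is positive definite on $\mathcal P$. Hence $x=O(\beta)$, and eventually $\tau_\beta>0$. Define

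$$
dt=\beta\tau_\beta\,dl,\qquad \eta=-L_2^{-1}w+\beta\int_0^l\tau_\beta\hat\sigma .
$$

This curve is periodic and has $\dot\eta=\hat\sigma$. Moreover,

$$
e=\nabla\Psi(\sigma)+\beta\big(N\phi(\gamma)+Q\eta_1\big)+o(\beta).
$$

Consequently, uniformly in $l$,

$$
\tau_\beta\Delta_\kappa
=-\frac{e^T\sigma'}\beta-\tau_\beta\|e\|^2-\frac{\|\sigma'\|^2}{\kappa\beta^2\tau_\beta}
\ \longrightarrow\ -\chi'+p=\langle p\rangle>0 .
$$

The curve is therefore an obstruction for small $\beta$. ∎

The integrals in (9) can be estimated explicitly as the level curve approaches the origin.

**Lemma 5.** *Let $i\ne j$, let $\mathcal P$ be the corresponding coordinate plane, and suppose that $Q_{ii}+Q_{jj}\ge0$. There are $w$, $\varepsilon$ and a timing such that*

$$
\mathcal B(Q)\ge0,\qquad 16\,|\mathcal A(\Pi_i-\Pi_j)|>\mathcal D .
$$

**Proof.** Let $w$ bisect the two coordinate axes, and use polar coordinates $(r,\theta)$ measured from $w$. The limiting curve $\mathcal C_0$ is

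$$
r=\tfrac94\cos^2\theta,\qquad |\theta|\le\pi/2 .
$$

The function $\Psi$ is $C^1$, and its gradient does not vanish on $\mathcal C_0$, even at the origin. Hence $\mathcal C_\varepsilon\to\mathcal C_0$ in $C^1$. All integrands below are bounded and continuous away from the origin, so their integrals converge.

On $\mathcal P$ we have $\sigma^T(\Pi_i-\Pi_j)\sigma=\pm r^2\sin2\theta$. With $x=\sin\theta$, integration by parts gives

$$
\lim_{\varepsilon\to0}|\mathcal A(\Pi_i-\Pi_j)|
=\frac14\Big|\oint_{\mathcal C_0}\sqrt r\,\sin2\theta\,dr\Big|
=\frac{27}8\int_{-1}^1x^2(1-x^2)\,dx=\frac9{10}. \tag{10}
$$

On $\mathcal C_0$ we also have $\|g\|^2=(1+3x^2)/4$ and $dl=\frac94\sqrt{1+3x^2}\,dx$. The Cauchy–Schwarz inequality yields

$$
\begin{aligned}
I_0&=\oint dl=\frac92\int_0^1\sqrt{1+3x^2}\,dx\le\frac92\sqrt2,\\
I_1&=\oint\|g\|^2dl=\frac98\int_0^1(1+3x^2)^{3/2}dx\le\frac98\sqrt{2\cdot\frac{24}5}=\frac92\cdot\frac3{\sqrt{15}},\\
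I_2&=\oint\cos\theta\,dl=\frac92\int_0^1\sqrt{1+2x^2-3x^4}\,dx\le\frac92\cdot\frac4{\sqrt{15}} .
\end{aligned}
$$

The curve $\mathcal C_\varepsilon$ crosses the ray $\theta=\pi$ at a point that tends to the origin, so $\|g\|\to1$ there. Let $\tau_1\ge0$ be a smooth bump around this point, even in $\theta$, scaled so that $\oint(1+\tau_1)\cos\theta\,dl=0$. Then $\tau=\tau_0(1+\tau_1)$ is a timing for every constant $\tau_0>0$.

If the angular width of the bump tends to zero with $\varepsilon$, then $\oint\tau_1\|g\|^2dl\to I_2$. Taking $\tau_0=\sqrt{I_0/(I_1+I_2)}$ and using $1/\tau\le1/\tau_0$, we obtain

$$
\limsup_{\varepsilon\to0}\mathcal D\le2\sqrt{I_0(I_1+I_2)}\le9\Big(\frac{98}{15}\Big)^{1/4}<9\cdot\frac85=16\cdot\frac9{10}.
$$

Together with (10), this proves the second inequality for small $\varepsilon$.

Finally, rotate $w$, the curve and the timing through a right angle in $\mathcal P$. This preserves $\mathcal D$ and $|\mathcal A(\Pi_i-\Pi_j)|$. The values of $\mathcal B(Q)$ in the two positions sum to $(Q_{ii}+Q_{jj})\oint\tau r\,dl\ge0$. At least one of them is nonnegative. ∎

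### 5.2 The bound for all gains

**Theorem 2.** *For every $n\ge3$ there is $\kappa_n$, depending only on $n$, such that the following holds under (A1) and (A3). If $\kappa\ge\kappa_n$, no controller (3) is fault tolerant at all of the $n$ mass matrices*

$$
M_i=I+\frac{32}{\sqrt\kappa}\,\Pi_i,\qquad i=1,\dots,n .
$$

*In particular, $\mu_*(\kappa)\le1+32/\sqrt\kappa$. For $n=2$ and large $\kappa$, the same impossibility holds for controllers in which $K_1$ and $K_2$ are multiples of $I$.*

**Proof.** Suppose that such controllers exist along a sequence $\kappa\to\infty$, for plants that may vary along the sequence. Put $\beta=\kappa^{-1/2}$ and $\bar\kappa=\kappa/(1+32\beta)^2$. By Lemma 1, $K_2$ is nonsingular and none of the triples

$$
(-M_iK_1,\,-M_iK_2,\,\bar\kappa) \tag{11}
$$

has an obstruction. By (P3), this property survives any rescaling $(K_1,K_2)\mapsto(\lambda K_1,\lambda^2K_2)$ with $\lambda>0$.

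For $n\ge3$, normalize $\|M_1K_1\|=1$. Theorem 1 gives $-K_1=I+O(\beta)$ and $K_2=O(1)$. Along a subsequence,

$$
-K_1=I+\beta N_0+o(\beta),\qquad -K_2\to Q. \tag{12}
$$

For $n=2$ and $K_j=-k_jI$, first normalize $k_1^2+|k_2|=1$ and pass to a limit $(\bar k_1,\bar k_2)$. By (P1) and (P2), the pair $(\bar k_1I,\bar k_2I)$ has no obstruction for any $\kappa$. Formula (5) with large $R$ excludes $\bar k_1<0$ and $(\bar k_1,\bar k_2)=(0,-1)$. The circle $\sigma=\nu(2t)$, $\eta=-\nu'(2t)/2$ excludes $(0,1)$, since it has $\Delta_\kappa=3/4-4/\kappa$. Hence $\bar k_1>0$, and rescaling to $k_1=1$ gives (12) again.

In both cases,

$$
-M_iK_1=I+\beta N_i+o(\beta),\qquad N_i=N_0+32\Pi_i,\qquad -M_iK_2\to Q .
$$

By Lemma 2, (P1) and (P2), no eigenvalue of $Q$ has negative real part. Thus $\operatorname{tr}Q\ge0$, and $Q_{ii}+Q_{jj}\ge0$ for some $i\ne j$.

Take the curve and timing of Lemma 5. Since $\mathcal A$ is linear,

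$$
\max\{|\mathcal A(N_i)|,|\mathcal A(N_j)|\}\ge16\,|\mathcal A(\Pi_i-\Pi_j)|>\mathcal D .
$$

Also $\mathcal B(Q)\ge0$ and $\bar\kappa\beta^2\to1$. Lemma 4 now gives an obstruction for one of the triples (11), a contradiction. ∎

The designer may therefore know that exactly one body carries an extra load, and know the size of that load. Not knowing which body carries it is enough to defeat every choice of gains.

## 6 Attainable robustness

This section shows that the order in Theorem 2 is correct, and that the componentwise law escapes the bound. The argument adapts the smooth Lyapunov functions of [5, 12]. Related positive results appear in [4, 5], and no novelty is claimed for the technique.

Fix $\alpha>0$ and let $\Phi(\sigma)=\frac23\|\sigma\|^{3/2}+\frac\alpha2\|\sigma\|^2$. Put $\xi=\nabla\Phi(\sigma)=c(\sigma)\sigma$. Let $\Phi^*$ be the convex conjugate of $\Phi$, so that $\psi=\nabla\Phi^*$ is the inverse of $\nabla\Phi$. Consider

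$$
u=-k(\xi+\eta),\qquad \dot\eta=c(\sigma)^2\sigma,\qquad k>2\delta. \tag{13}
$$

With $z=f/k-\eta$ and $e=\xi-z$, we have $u+f=-ke$. The $C^1$ function

$$
V(\sigma,z)=\Phi(\sigma)-z^T\sigma+2\Phi^*(z)
$$

satisfies $V\ge\Phi^*(z)$ by Young's inequality. It is positive definite and radially unbounded.

**Lemma 6.** *Along solutions with the controller (13), almost everywhere,*

$$
\dot V\le e^T\dot\sigma+39\|e\|^2-\tfrac14\|\xi\|^2 .
$$

**Proof.** We have $\dot V=e^T\dot\sigma+\sigma^T\dot z+2(\psi(z)-\sigma)^T\dot z$. Suppose that $\sigma\ne0$, and put $\rho=\|\xi\|$ and $c=c(\sigma)$. Since $c\rho\ge1$ and $\|\sigma\|\le\rho^2$,

$$
\|\dot z\|\le\tfrac32c\rho,\qquad \sigma^T\dot z\le-\tfrac12\rho^2 .
$$

Write $\psi(y)=h(\|y\|)y$, so that $h(\rho)=1/c$. The function $h$ increases, whereas $h(\rho)/\rho=(1+\alpha\sqrt{\|\sigma\|})^{-2}$ decreases. Hence $|h(\|z\|)-h(\rho)|\le\|e\|/(c\rho)$, and

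$$
\|\psi(z)-\sigma\|\le|h(\|z\|)-h(\rho)|\,\|z\|+\frac{\|e\|}c\le\frac{\|e\|(2\rho+\|e\|)}{c\rho}.
$$

The last term of $\dot V$ is thus at most $6\rho\|e\|+3\|e\|^2\le\rho^2/4+39\|e\|^2$. At $\sigma=0$, the claim follows from $\|\dot z\|\le3/2$ and $\|\psi(z)\|\le\|z\|^2=\|e\|^2$. ∎

**Theorem 3.** *Assume (A1)–(A4) and $\alpha>0$. Consider either of the following cases.*

*(a) The controller is (13), and $\mu<\big((\sqrt\kappa+1)/(\sqrt\kappa-1)\big)^2$.*

*(b) The scalar version of (13) is applied to each coordinate, and $\mu,\kappa$ are arbitrary.*

*For all sufficiently large $k$, the origin of $(\zeta,\sigma,z)$ is globally asymptotically stable, uniformly over the admissible $M,G,f$. If $C=0$, then $(\sigma,z)$ vanishes in finite time.*

**Proof.** By the Kantorovich inequality [13], the angles from $e$ to $M^{-1}e$ and to $Ge$ are at most $\arcsin\frac{\mu-1}{\mu+1}$ and $\arcsin\frac{\kappa-1}{\kappa+1}$. The condition in (a) says that their sum is less than $\pi/2$. Thus $e^TM^{-1}Ge\ge b\|e\|^2$ for a constant $b>0$, and $W=V$ satisfies

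$$
\dot W\le e^T(C\zeta+D\sigma)-(kb-39)\|e\|^2-\tfrac14\|\xi\|^2 .
$$

In case (b), let $\xi_i=c(\sigma_i)\sigma_i$ and $W=\sum_iM_{ii}V(\sigma_i,z_i)$. Applying Lemma 6 to each coordinate and using $G\ge I$ gives

$$
\dot W\le e^TM(C\zeta+D\sigma)-(k-39\mu)\|e\|^2-\tfrac14\|\xi\|^2 .
$$

In both cases $\|\sigma\|\le\|\xi\|/\alpha$. Let $S>0$ solve $A^TS+SA=-2\varepsilon I$. Since $S=O(\varepsilon)$, a small $\varepsilon$ gives

$$
\tfrac d{dt}\,\zeta^TS\zeta\le-\varepsilon\|\zeta\|^2+\tfrac18\|\xi\|^2 .
$$

For large $k$, Young's inequality bounds the derivative of $W+\zeta^TS\zeta$ by a negative multiple of $\|\zeta\|^2+\|\xi\|^2+\|e\|^2$. By compactness, these choices can be made uniformly in $M$. This proves global asymptotic stability.

If $C=0$, then $\dot W$ itself is bounded by a negative multiple of $\|\xi\|^2+\|z\|^2$. The inequality $\|\psi(y)\|\le\|y\|^2$ gives $W=O(\|\xi\|^3+\|z\|^3)$. Hence $\dot W\le-b'W^{2/3}$ for some $b'>0$, which gives finite-time convergence. ∎

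The threshold in (a) exceeds $1+4/\sqrt\kappa$. Theorems 2 and 3 together prove (1).

The existing LMIs stop well before this threshold. Take a Schur complement in [6, (52)] or [7, (53)], keep the leading $n\times n$ block, and complete the square. The result is $\|I+BY\|<\vartheta$ for one matrix $Y$ and every input matrix $B$ in the polytope, with $\vartheta^2=3/4$ in [6] and $\vartheta^2=8/9$ in [7]. A polytope containing $\mu^{-1}I$ and $\kappa I$ must then satisfy $\mu\kappa<(1+\vartheta)/(1-\vartheta)$. The respective limits are $7+4\sqrt3$ and $17+12\sqrt2$. Thus the admissible fault depth can be improved without bound, but for $n\ge3$ only with the loss of mass tolerance expressed by (1).

## 7 Control of three bodies with redundant actuators

The limitation also occurs with finitely many actuators. Consider three bodies with velocity vector $\sigma$, using the fault model and mixer of [6]:

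$$
M\dot\sigma=S_a\mathcal F(t)u_a,\qquad u_a=S_a^Tu,\qquad \mathcal F=\operatorname{diag}(\mathcal F_1,\dots,\mathcal F_p).
$$

**Corollary 1.** *For every $\mu>1$ there are a matrix $S_a\in\mathbb R^{3\times p}$ and a number $\mathcal F_{\min}>0$ with the following properties. For constant masses in $[1,\mu]$ and measurable faults $\mathcal F_l(t)\in[\mathcal F_{\min},1]$, no controller (3) is fault tolerant at every mass matrix. Three decoupled scalar loops give global finite-time stability.*

**Proof.** Choose $\kappa\ge\kappa_3$ with $1+32/\sqrt\kappa\le\mu$. Let $s_1,\dots,s_p$ be unit vectors such that every unit vector lies within $1/(16\kappa)$ of one of them.

Let $\frac12I\le X\le\kappa I$. Suppose that a symmetric $Y$ with $\|Y\|=1$ satisfies $s_l^TYs_l\ge0$ for all $l$. Its eigenvalues are then at least $-1/(8\kappa)$, and the largest is $1$. Hence $\operatorname{tr}(XY)\ge\frac12-\frac14>0$. By separation, $X=\sum_lx_ls_ls_l^T$ with $x_l\ge0$, and taking traces gives $\sum_lx_l\le3\kappa$.

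Set $S_a=\sqrt{6\kappa}\,[s_1\ \cdots\ s_p]$ and $\mathcal F_{\min}=1/(12\kappa p)$. For $G$ in (A3), apply this representation to $X=G-\mathcal F_{\min}S_aS_a^T$. It gives

$$
G=S_a\mathcal FS_a^T,\qquad \mathcal F_l=\mathcal F_{\min}+\frac{x_l}{6\kappa}\in[\mathcal F_{\min},1].
$$

Choosing the coefficients of least norm makes the faults measurable. Theorem 2 therefore applies.

Conversely, all the matrices $S_a\mathcal FS_a^T$ lie between two positive multiples of $I$. Theorem 3(b) applies after rescaling $u$. ∎

In this example no actuator ever fails completely, there is no disturbance, and the mass error can be arbitrarily small. The number of actuators has not been optimized.

## 8 Conclusion

For three or more inputs and sufficiently deep intermittent faults, the best mass tolerance of the MGSTA is of order $\kappa^{-1/2}$. Scalar gains achieve it within a factor of eight. The limit belongs to the control law, and componentwise super-twisting removes it for diagonal mass matrices.

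The upper bound uses time-varying faults, the full interval in (A3), and the Euclidean norm in (3). It does not assert instability for constant faults or for the particular trailer design in [6]. The threshold $\kappa_n$ comes from a compactness argument and is not explicit. The sharp constant in (1), and the case of two inputs with full matrix gains, remain open.

## References

[1] A. Levant. Sliding order and sliding accuracy in sliding mode control. *International Journal of Control*, 58, 1993.

[2] I. Nagesh and C. Edwards. A multivariable super-twisting sliding mode approach. *Automatica*, 50, 2014.

[3] P. V. N. M. Vidal, E. V. L. Nunes and L. Hsu. Multivariable super-twisting algorithm for a class of systems with uncertain input matrix. *American Control Conference*, 2016.

[4] J. A. Moreno, H. Ríos, L. Ovalle and L. Fridman. Multivariable super-twisting algorithm for systems with uncertain input matrix and perturbations. *IEEE Transactions on Automatic Control*, 67:6716–6722, 2022.

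[5] J. F. García-Mathey and J. A. Moreno. MIMO super-twisting controller using a passivity-based design. *Journal of the Franklin Institute*, 2024.

[6] J. C. Geromel, E. V. L. Nunes and L. Hsu. Multivariable generalized super-twisting algorithm robust control of linear time-invariant systems. arXiv:2502.18868, 2025.

[7] E. V. L. Nunes and L. Hsu. Householder-based design of multivariable super-twisting algorithm. arXiv:2612.10115, 2026.

[8] L. Hurwicz and M. K. Richter. Ville axioms and consumer theory. *Econometrica*, 47:603–620, 1979.

[9] C. Zhao, J. Zhu and L. Guo. Necessary and sufficient criteria for global PID regulation of nonlinear uncertain system. arXiv:2610.32703, 2026.

[10] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[11] H. Geiges. *An Introduction to Contact Topology*. Cambridge University Press, 2008.

[12] E. Cruz-Zavala and J. A. Moreno. Levant's arbitrary-order exact differentiator: a Lyapunov approach. *IEEE Transactions on Automatic Control*, 64, 2019.

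[13] R. A. Horn and C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.
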